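\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{times,mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\BL}{\mathrm{BL}}

\begin{document}
\title[Limit sets for EM scheme with decreasing step sizes]{Almost sure limit sets of the empirical measure for Euler--Maruyama scheme with decreasing step sizes}
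\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Pi_n$ be the empirical measure of the first $n$ Euler--Maruyama (EM) iterates of a dissipative stochastic differential equation with additive noise. We determine the almost sure set of limit points of $\{\Pi_n\}$ for every non-increasing sequence of step sizes $\eta_n\to0$ with $\sum_n\eta_n=\infty$. There are three cases.
\begin{itemize}
\item[(i)] If $n\eta_n\to\infty$, the set is given by a series test built from the Donsker--Varadhan functional.
\item[(ii)] If $n\eta_n\to0$, it is given by a series test built from the Brownian energy, and it does not depend on the drift.
\item[(iii)] Otherwise, and in particular for the critical choice $\eta_n=1/n$ singled out by Pei and Xu, every probability measure is a limit point.
\end{itemize}
Around $1/n$ this produces five phases, with transitions at $(\log\log n)/n$ and $1/(n\log\log n)$, and we compute the limit set in each. The proof rests on matching upper and lower large deviation estimates that need no regularity of the steps beyond monotonicity. They also give a large deviation principle for $\Pi_n$ with speed $n^{1-\beta}$ when $\eta_n=n^{-\beta}$, $0<\beta<1$.
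\end{abstract}
\maketitle

\section{Introduction}
Let $B$ be a standard Brownian motion in $\R^d$, $\sigma$ an invertible matrix and $b$ a Lipschitz, dissipative vector field. The stochastic differential equation (SDE)
\begin{equation}\label{SDE}
\dd X_t=b(X_t)\,\dd t+\sigma\,\dd B_t
\end{equation}
has a unique invariant probability measure $\pi$. Given step sizes $\eta_1\ge\eta_2\ge\cdots$, put $t_0=0$ and $t_k=\eta_1+\dots+\eta_k$. The Euler--Maruyama (EM) scheme started at a point $\theta_0\in\R^d$, and its empirical measure, are
\begin{equation}\label{EM}
\theta_{k+1}=\theta_k+\eta_{k+1}b(\theta_k)+\sigma(B_{t_{k+1}}-B_{t_k}),\qquad \Pi_n=\frac1n\sum_{k=0}^{n-1}\delta_{\theta_k}.
\end{equation}

Pei and Xu \cite{PX25} proved a central limit theorem (CLT) and a functional CLT for $\Pi_n(h)-\pi(h)$, for Lipschitz $h$. Their normalization is $n/\sqrt{T_n}$, where $T_n=\sum_{k\le n}1/\eta_k$. It stays bounded when $\eta_k=1/k$, and they asked what happens at this critical sequence.

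A simulation produces a single trajectory, so one would like to know which measures $\Pi_n$ approaches along that trajectory. We therefore study the \emph{limit set}
\[
\cC=\{\mu\in\cP:\ \text{some subsequence of }\{\Pi_n\}\text{ converges weakly to }\mu\},
\]
where $\cP$ is the set of probability measures on $\R^d$. We show that $\cC$ is almost surely (a.s.) a deterministic set, and we identify it for every non-increasing sequence $\eta_n\to0$ with $t_n\to\infty$.

\subsection{Related work}
Lamberton and Pag\`es \cite{LP02} proved a.s.\ convergence of weighted empirical measures of the EM scheme with decreasing steps. See \cite{TTV16} for stochastic gradient Langevin dynamics and \cite{PR17} for Feller processes. These papers treat more general dynamics than \eqref{SDE} and give sufficient conditions for convergence. For equal weights, their summability conditions come down to $\sum_n(n^2\eta_n)^{-1}<\infty$. For averages weighted by the steps, Gaussian deviation bounds and a law of the iterated logarithm are proved in \cite{HMP20} and \cite{CCH25}. Large deviations of time averages of a bounded Lipschitz observable, for the backward EM scheme on a uniform grid, are studied in \cite{BEM26}.

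The finite state analogue of \eqref{EM} is the freezing Markov chain, whose jump probabilities at time $n$ are of order $\eta_n$. At $\eta_n\sim c/n$ its empirical measure has a non-degenerate limit in law \cite{DS07,EV18,BC18}. Bouguet and Cloez \cite{BC18} obtain a.s.\ convergence under the same condition $\sum_n(n^2\eta_n)^{-1}<\infty$; see also \cite{BBF26}. We know of no earlier description of the a.s.\ limit set, in either model, when convergence fails.

Our results have classical models. Sublevel sets of rate functions appear as limit sets in Strassen's law \cite{Str64} and its version for increments \cite{Rev79}, in functional forms of the Erd\H{o}s--R\'enyi law \cite{ER70,Deh91}, and in Donsker and Varadhan's law for occupation measures \cite{DV77}. Series tests for the limit points of normalized sums of independent variables go back to Kesten \cite{Kes70}; see also \cite{Ale89}. We follow these works in passing from probability estimates to limit sets by the Borel--Cantelli lemmas.

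\subsection{Contributions and approach}
Write $\ell_n=n\eta_n$. Theorem \ref{ThmMain} identifies $\cC$ for all step sequences. Theorem \ref{ThmClass} deduces that $\cC=\cP$ if and only if
\[
\sum_n\frac1n\exp\Big(-A\Big(\ell_n+\frac1{\ell_n}\Big)\Big)=\infty\quad\text{for every }A>0.
\]
Thus $1/n$ is the centre of a critical window. Theorem \ref{ThmPhases} gives the following picture.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
size of $\ell_n=n\eta_n$ & limit set $\cC$\\ \hline
$\ell_n\gg\log\log n$ & $\{\pi\}$\\
$\ell_n\sim\gamma\log\log n$ & a compact convex set of Donsker--Varadhan type\\
$1/\log\log n\ll\ell_n\ll\log\log n$ & all probability measures\\
$\ell_n\sim\gamma/\log\log n$ & occupation measures of a Strassen ball of paths\\
$\ell_n\ll1/\log\log n$ & all Dirac masses
\end{tabular}
\end{center}

A general monotone sequence has no large deviation speed: comparable fractions of the first $n$ iterates can occupy time intervals of very different lengths. In Theorem \ref{ThmEstimates} we therefore compare the probability that $\Pi_n$ is near $\mu$ with a deterministic cost depending on $n$. When $\ell_n\to\infty$, we use the value $R$ of this cost as the unit of time. The iterates less than a small multiple of $R$ before $t_n$ can be steered anywhere at negligible cost. Those more than a large multiple of $R$ before $t_n$ are too thinly spread to deviate from $\pi$. By monotonicity, the others split into a bounded number of blocks with nearly uniform weights, and the Donsker--Varadhan theorem applies to these.

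\subsection{Notations}
Let $\BL$ be the set of $1$-Lipschitz functions on $\R^d$ bounded by $1$. For a finite signed measure $\nu$ put $\|\nu\|=\sup_{f\in\BL}\nu(f)$. This norm metrizes weak convergence on $\cP$, and $U(\mu,r)$ denotes the open ball in $\cP$. We write $g_\#\nu$ for the image of $\nu$ under $g$, $\Leb$ for Lebesgue measure on $(0,1]$, and $|x|_\sigma=|\sigma^{-1}x|$. The energy of a sequence $\mathbf y=(y_i)$ in $\R^d$ is
\[
\cE_{k,l}(\mathbf y)=\sum_{i=k+1}^{l}\frac{|y_i-y_{i-1}|_\sigma^2}{2\eta_i}.
\]
Let $\underline t=t_k$ for $t\in[t_k,t_{k+1})$. The interpolated scheme $Y$ solves $\dd Y_t=b(Y_{\underline t})\,\dd t+\sigma\,\dd B_t$, with $Y_{t_k}=\theta_k$. The $\sigma$-field $\cF_k$ is generated by $B$ up to time $t_k$, and $\PP_{k,y}$ refers to a process started from $y$ at time $t_k$. Positive constants $c,C$ may change from line to line. The symbol $O(r)$ denotes a quantity bounded by an \emph{absolute} constant times $r$.

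\subsection{Organization of this paper}
Section \ref{SecResults} states the results and Section \ref{SecLemmas} the auxiliary lemmas. In Sections \ref{SecMain} and \ref{SecPhases} we derive all the other theorems from Theorem \ref{ThmEstimates}, which is proved in Section \ref{SecEstimates}. The auxiliary lemmas are proved in Appendix \ref{App}.

\section{Assumptions and Main results}\label{SecResults}
\subsection{Assumptions}
Both assumptions below are in force throughout. They are implied by the hypotheses of the CLT in \cite{PX25}.

\begin{assumption}\label{AspCoeff}
The matrix $\sigma$ is invertible, $b$ is Lipschitz, and $\langle x,b(x)\rangle\le-K_1|x|^2+K_2$ for some $K_1,K_2>0$ and all $x\in\R^d$.
\end{assumption}

\begin{assumption}\label{AspSteps}
We have $1\ge\eta_1\ge\eta_2\ge\dots>0$, $\eta_n\to0$ and $t_n\to\infty$.
\end{assumption}

Let $\mathcal A$ be the generator of \eqref{SDE}. The process $X$ is strong Feller and irreducible, and $\pi$ has full support. For bounded $f$ we have $\E_xf(X_t)\to\pi(f)$ locally uniformly in $x$ \cite[Theorem 6.1]{MT93}. Moreover, for small $c$, the function $\Psi(x)=e^{c|x|^2}$ satisfies $-\mathcal A\Psi/\Psi\to\infty$ as $|x|\to\infty$. Hence the Donsker--Varadhan theorem holds in the following form; see \cite{DV76} and \cite[Section 2]{Wu01}. The functional
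\[
I(\nu)=\sup\Big\{-\int\frac{\mathcal Au}{u}\,\dd\nu:\ u\ge1\text{ bounded and in the domain of }\mathcal A\Big\}
\]
is convex on $\cP$, has compact sublevel sets, and vanishes exactly at $\pi$. For $L_\tau=\tau^{-1}\int_0^\tau\delta_{X_t}\dd t$, every compact $K\subset\R^d$, every open $G\subset\cP$ and every closed $F\subset\cP$,
\begin{equation}\label{DV}
\begin{split}
\liminf_{\tau\to\infty}\tau^{-1}\log\inf_{x\in K}\PP_x(L_\tau\in G)&\ge-\inf_GI,\\
\limsup_{\tau\to\infty}\tau^{-1}\log\sup_{x\in K}\PP_x(L_\tau\in F)&\le-\inf_FI.
\end{split}
\end{equation}
We put $I_r(\mu)=\inf_{U(\mu,r)}I$, and $\Lambda(f)=\sup_{\nu\in\cP}\{\nu(f)-I(\nu)\}$ for $f\in C_b(\R^d)$.

\subsection{The main results}
For $\mu\in\cP$ and $r>0$ define two deterministic costs:
\begin{align*}
\cD_n(\mu,r)&=\inf\Big\{\sum_{k=0}^{n-1}\eta_{k+1}I(\mu_k):\ \mu_k\in\cP,\ \frac1n\sum_{k=0}^{n-1}\mu_k\in U(\mu,r)\Big\},\\
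\cS_n(\mu,r)&=\inf\Big\{\cE_{0,n-1}(\mathbf y):\ y_k\in\R^d,\ \frac1n\sum_{k=0}^{n-1}\delta_{y_k}\in U(\mu,r)\Big\}.
\end{align*}

\begin{theorem}\label{ThmMain}
Almost surely, the limit set is as follows.
\begin{itemize}
\item[(a)] If $\ell_n\to\infty$, then $\cC=\big\{\mu\in\cP:\sum_nn^{-1}e^{-\cD_n(\mu,r)}=\infty\text{ for all }r>0\big\}$.
\item[(b)] If $\ell_n\to0$, then $\cC=\big\{\mu\in\cP:\sum_nn^{-1}e^{-\cS_n(\mu,r)}=\infty\text{ for all }r>0\big\}$.
\item[(c)] In all other cases, $\cC=\cP$.
\end{itemize}
\end{theorem}

In case (b) the set does not involve the drift, although $\theta_n$ still converges in law to $\pi$. The size of $\cC$ is governed by the single number
\[
A^*=\inf\Big\{A>0:\ \sum_n\frac1n\,e^{-A(\ell_n+1/\ell_n)}<\infty\Big\}\in[0,\infty].
\]

\begin{theorem}\label{ThmClass}
We have $\cC=\cP$ a.s.\ if and only if $A^*=\infty$. If $A^*<\infty$, then $\ell_n\to\infty$ or $\ell_n\to0$, and the following hold a.s.
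\begin{itemize}
\item[(a)] If $\ell_n\to\infty$, then $\cC$ is compact and $\pi\in\cC\subset\{I\le A^*\}$. It equals $\{\pi\}$ if and only if $A^*=0$. For every Lipschitz $h$, the sequence $\Pi_n(h)$ is bounded and its set of limit points is $\{\mu(h):\mu\in\cC\}$.
\item[(b)] If $\ell_n\to0$, then $\cC$ contains every Dirac mass. It contains nothing else if and only if $A^*=0$.
\end{itemize}
\end{theorem}

To describe the two edges of the critical window, define for $\beta\in[0,1]$
\begin{align*}
J_\beta(\mu)&=\sup_{f\in C_b(\R^d)}\Big\{\mu(f)-\int_0^1u^{-\beta}\Lambda(u^\beta f)\,\dd u\Big\},\\
S(\mu)&=\inf\Big\{\frac12\int_0^1u\,|g'(u)|_\sigma^2\,\dd u:\ g_\#\Leb=\mu\Big\},
\end{align*}
where $g:(0,1]\to\R^d$ is locally absolutely continuous.

\begin{theorem}\label{ThmPhases}
Let $\gamma\in(0,\infty)$. Almost surely:
\begin{itemize}
\item[(i)] if $\ell_n/\log\log n\to\infty$, then $\cC=\{\pi\}$;
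\item[(ii)] if $\ell_n/\log\log n\to\gamma$, then $\cC=\{J_1\le1/\gamma\}$;
\item[(iii)] if $\ell_n/\log\log n\to0$ and $\ell_n\log\log n\to\infty$, then $\cC=\cP$;
\item[(iv)] if $\ell_n\log\log n\to\gamma$, then $\cC=\{S\le\gamma\}$;
\item[(v)] if $\ell_n\log\log n\to0$, then $\cC=\{\delta_x:x\in\R^d\}$.
\end{itemize}
\end{theorem}

\noindent\underline{\bf Two examples.} After a shift of the index, $\eta_n=\sqrt{\log\log n}/n$ satisfies the step conditions of the CLT in \cite{PX25}. So $\Pi_n(h)$ is asymptotically normal around $\pi(h)$, and yet a.s.\ every probability measure is a limit point of $\Pi_n$. For $\eta_n\sim(\log n)/n$ the series $\sum_n(n^2\eta_n)^{-1}$ diverges, but $A^*=0$, so $\Pi_n(h)\to\pi(h)$ a.s.

\subsection{By-products of independent interest}
The main step of the proof is the following pair of estimates. They involve no speed and hold along the whole sequence.

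\begin{theorem}\label{ThmEstimates}
Suppose that $\ell_n\to\infty$ and put $\cI_n=\cD_n$, or that $\ell_n\to0$ and put $\cI_n=\cS_n$. There is an absolute constant $\kappa$ with the following property. For every $\mu\in\cP$ and $r\in(0,1/2)$ there are $c,C>0$ such that, for all large $n$,
\begin{align}
\PP\big(\Pi_n\in U(\mu,r)\big)&\le Ce^{-\cI_n(\mu,\kappa r)},\label{upper}\\
\PP\big(\Pi_n\in U(\mu,\kappa r)\big)&\ge ce^{-\cI_n(\mu,r)}.\label{lower}
\end{align}
Moreover, for some bounded sequence $\{z_n\}\subset\R^d$ and all large $n$,
\begin{equation}\label{condlower}
\PP\big(\Pi_n\in U(\mu,\kappa r)\mid\cF_{\lceil rn\rceil}\big)\ge ce^{-\cI_n(\mu,r)}\quad\text{on }\{|\theta_{\lceil rn\rceil}-z_n|<r\}.
\end{equation}
\end{theorem}

Call the steps \emph{$\beta$-regular} if $\eta_n/\eta_{\lceil un\rceil}\to u^\beta$ for every $u\in(0,1]$.

\begin{theorem}\label{ThmLDP}
If $\ell_n\to\infty$ and the steps are $\beta$-regular with $\beta\in[0,1]$, then $\{\Pi_n\}$ satisfies the large deviation principle in $\cP$ with speed $n\eta_n$ and good rate function $J_\beta$.
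\end{theorem}

\subsection{Discussions on a special case}
Let $\eta_k=1/k$. By Theorem \ref{ThmMain}(c), a.s.\ and for every bounded continuous $h$, the limit points of $\Pi_n(h)$ fill the interval $[\inf h,\sup h]$. For the function $h(x)=1/(1+x^2)$ used in the experiments of \cite{PX25}, this is $[0,1]$.

The limit in law asked for in \cite{PX25} is much easier to find, and parallels the finite state case \cite{BC18}. Let $X^*$ be the two-sided stationary solution of \eqref{SDE}. We have $t_{\lfloor un\rfloor}-t_n\to\log u$, and $\theta_k\Rightarrow\pi$ by Lemma \ref{LemSpread}. Convergence of the scheme on bounded time intervals then gives $\{\theta_{\lfloor un\rfloor}\}_{\delta\le u\le1}\Rightarrow\{X^*_{\log u}\}_{\delta\le u\le1}$ for each $\delta>0$. For Lipschitz $h$, the first $\delta n$ terms contribute at most $C\delta$ to $\Pi_n(h)$ in $L^1$. Since $n/\sqrt{T_n}\to\sqrt2$,
\[
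\frac n{\sqrt{T_n}}[\Pi_n(h)-\pi(h)]\Rightarrow\sqrt2\int_0^\infty e^{-s}[h(X^*_{-s})-\pi(h)]\,\dd s.
\]

\section{Time scales and auxiliary lemmas}\label{SecLemmas}
\subsection{The strategy}
The iterate $\theta_k$ has weight $1/n$ and occupies a time $\eta_{k+1}$. Its weight per unit of time is $\psi_k=1/(n\eta_{k+1})$. Since the steps are non-increasing,
\begin{equation}\label{mono}
\psi_0\le\dots\le\psi_{n-1}=\frac1{\ell_n},\qquad\psi_k\le\frac1{t_n-t_k},\qquad t_n-t_{\lceil rn\rceil}\le\frac{\ell_{\lceil rn\rceil}}r.
\end{equation}
If $\ell_n\to0$, most of the weight lies in a short time interval, on which the noise dominates the drift. If $\ell_n\to\infty$, the weight is spread over a long interval, on which \eqref{DV} is relevant. The lemmas below provide the estimates for both situations.

\subsection{Moments, concentration and recurrence}
\begin{lemma}\label{LemMoments}
There are $k_*$, $c,C>0$ and $\rho\in(0,1)$ such that the following holds. Let $k\ge k_*$, let $Z$ be $X$ or $Y$, and put $Z_j^*=\sup_{0\le u\le1}|Z_{t_k+j+u}|$ for integers $j\ge0$. For $s\ge0$, $0\le\lambda\le c$ and $a_j\in[0,1]$,
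\begin{align}
\PP_{k,y}\big(Z_j^*>C\rho^j|y|+s\big)&\le Ce^{-cs^2},\label{tail}\\
\E_{k,y}\exp\Big(\lambda\sum_ja_j(Z_j^*)^2\Big)&\le\exp\Big(C\lambda\Big(|y|^2+\sum_ja_j\Big)\Big).\label{expmom}
\end{align}
Moreover $\sup_k\E e^{c|\theta_k|^2}<\infty$, and for all $n$ and $D>0$,
\begin{equation}\label{exptight}
\PP\big(\Pi_n(|\cdot|^2)>D\big)\le Ce^{-(cD-C)\ell_n}.
\end{equation}
\end{lemma}

Call a finitely supported family of weights $v_i\ge0$ \emph{$N$-spread} if $\sum_iv_i\le1$ and $\sum_{i:\,t_i\in[s,s+1)}v_i\le1/N$ for every $s$.

\begin{lemma}\label{LemSpread}
We have $\theta_k\Rightarrow\pi$. For each $r>0$ there are $c_r,C_r>0$ such that, for all large $k$ and all $N$-spread weights supported on $\{i\ge k\}$, the event
\[
\Big\|\sum_iv_i(\delta_{\theta_i}-\pi)\Big\|>r
\]
has probability at most $C_re^{-c_rN}$, both under $\PP$ and under $\PP_{k,y}$ with $|y|\le1$.
\end{lemma}

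\begin{lemma}\label{LemBC}
Let $r\in(0,1)$, let $\{z_n\}$ be bounded, and let $q_n\in[0,1]$. Suppose that events $E_n\in\cF_n$ satisfy, for all large $n$,
\[
\PP(E_n\mid\cF_{\lceil rn\rceil})\ge q_n\quad\text{on }\{|\theta_{\lceil rn\rceil}-z_n|<r\}.
\]
Then $\PP(E_n)\ge cq_n$ for large $n$. If $\sum_nq_n/n=\infty$ or $\limsup_nq_n>0$, then a.s.\ infinitely many $E_n$ occur.
\end{lemma}

\subsection{The cost of a path and the cost of a block}
\begin{lemma}\label{LemTube}
For $D,r,\eps>0$ there is $C$ such that, whenever $k\le l$, $|y_i|\le D$ for $k\le i\le l$, and $|y-y_k|<r$,
\[
\PP_{k,y}\Big(\max_{k\le i\le l}|\theta_i-y_i|<2r\Big)\ge\exp\big(-(1+\eps)\cE_{k,l}(\mathbf y)-C(1+t_l-t_k)\big).
\]
\end{lemma}

A \emph{block} is a set of indices $\{k,\dots,l-1\}$. Its \emph{duration} is $\tau=t_l-t_k$, and its occupation measure is $\bar L=\tau^{-1}\sum_{i=k}^{l-1}\eta_{i+1}\delta_{\theta_i}$.

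\begin{lemma}\label{LemBlock}
Let $r,\eps,A,D>0$. If $k$ and $\tau$ are both large enough and $|y|\le D\sqrt\tau$, then
\begin{align}
\PP_{k,y}\big(\|\bar L-\nu\|<r\big)&\ge e^{-\tau(I(\nu)+\eps)}\quad\text{whenever }I(\nu)\le A,\label{blocklow}\\
\E_{k,y}\exp\big(\tau\min\{I_r(\bar L),A\}\big)&\le e^{\eps\tau}.\label{blockup}
\end{align}
Moreover, $\{I<\infty\}$ is dense in $\cP$.
\end{lemma}

No relation between $k$ and $\tau$ is required in this lemma.

\section{Proof of Theorem \ref{ThmMain} (limit set)}\label{SecMain}
\begin{proof}[Proof of Theorem \ref{ThmMain}]
\underline{Cases (a) and (b).} Let $\mathcal K$ be the set defined by the series test. It is closed, because $\cI_n(\mu,r)\le\cI_n(\mu',r/2)$ when $\|\mu-\mu'\|<r/2$.

Let $\mu\in\mathcal K$. By \eqref{condlower} and Lemma \ref{LemBC}, for each $r\in(0,1/2)$ the sequence $\Pi_n$ a.s.\ visits $U(\mu,\kappa r)$ infinitely often. So $\mu\in\cC$ a.s. Apply this to a countable dense subset of $\mathcal K$. As $\cC$ is closed, $\mathcal K\subset\cC$ a.s.

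Let $\mu\notin\mathcal K$. By \eqref{upper}, for some $r>0$ the sum $\sum_nn^{-1}1_{\{\Pi_n\in U(\mu,r)\}}$ has finite expectation, so it converges a.s. We have $\|\Pi_{n'}-\Pi_n\|\le2(n'-n)/n'$ for $n'\ge n$. Thus a visit to $U(\mu,r/2)$ at time $n$ keeps $\Pi_{n'}$ in $U(\mu,r)$ for $n\le n'\le(1+r/4)n$, and these terms contribute at least $\log(1+r/4)$ to the sum. So a.s.\ $U(\mu,r/2)$ is visited finitely often. Countably many such balls cover $\cP\setminus\mathcal K$, and therefore $\cC\subset\mathcal K$ a.s.

\underline{Case (c).} Fix $r\in(0,1/2)$. We first show that
\begin{equation}\label{crossing}
\liminf_{n\to\infty}\big(\ell_{\lceil rn\rceil}+1/\ell_n\big)<\infty.
\end{equation}
If $\{\ell_n\}$ is bounded, this holds because $\limsup\ell_n>0$. Otherwise $\{\ell_n\}$ is unbounded, while $\ell_m\le A$ for some $A$ and infinitely many $m$. For a large such $m$, let $n$ be the first index after $m$ with $\ell_n\ge A/r$. Monotonicity gives $\ell_n\le(n/m)\ell_m$, so $m\le\lceil rn\rceil<n$. Hence $\ell_{\lceil rn\rceil}<A/r$, and \eqref{crossing} follows.

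The measures $g_\#\Leb$ with $g:[0,1]\to\R^d$ Lipschitz are dense in $\cP$, since they approximate every finitely supported measure. Fix such a $g$ and put $y_k=g(k/n)$. Then $\cE_{0,n}(\mathbf y)\le C/\ell_n$. Let $E_n$ be the event that $|\theta_k-y_k|<2r$ for $\lceil rn\rceil\le k\le n$. By Lemma \ref{LemTube} and \eqref{mono}, the hypothesis of Lemma \ref{LemBC} holds with
\[
z_n=y_{\lceil rn\rceil},\qquad q_n=\exp\big(-C(1+\ell_{\lceil rn\rceil}+1/\ell_n)\big).
\]
By \eqref{crossing}, a.s.\ infinitely many $E_n$ occur. On $E_n$ we have $\|\Pi_n-g_\#\Leb\|=O(r)$ for large $n$. So $g_\#\Leb\in\cC$ a.s., and a countable dense family of such measures gives $\cC=\cP$.
\end{proof}

\section{Proofs of Theorems \ref{ThmClass}, \ref{ThmPhases} and \ref{ThmLDP} (phases and large deviations)}\label{SecPhases}
From now on $\cC$ denotes the deterministic set of Theorem \ref{ThmMain}. Note that for an integer $a\ge2$ and numbers $x_n\ge0$, the series $\sum_nx_n/n$ and $\sum_nx_{\lceil n/a\rceil}/n$ converge or diverge together.

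\begin{proof}[Proof of Theorem \ref{ThmClass}]
For $n/2\le k\le n$ we have $\ell_n/2\le\ell_k\le2\ell_{\lceil n/2\rceil}$. The proof of \eqref{crossing} also works for $r=1/2$. So in case (c) of Theorem \ref{ThmMain}, $\ell_k+1/\ell_k$ is uniformly bounded on infinitely many ranges $[n/2,n]$, and $A^*=\infty$. In the two other cases, the smaller of $\ell_n$ and $1/\ell_n$ can be dropped from the definition of $A^*$.

\underline{The case $\ell_n\to\infty$.} We have $\cD_n(\pi,r)=0$, so $\pi\in\cC$. Since $\eta_{k+1}\ge\eta_n$ and $I$ is convex, $\cD_n(\mu,r)\ge\ell_nI_r(\mu)$. As $I_r(\mu)\uparrow I(\mu)$ when $r\downarrow0$, we get $\cC\subset\{I\le A^*\}$. This set is compact if $A^*<\infty$, and is $\{\pi\}$ if $A^*=0$.

Conversely, let $I(\nu)<\infty$ and $\mu=a^{-1}\pi+(1-a^{-1})\nu$. Take $\mu_k=\pi$ for $k<\lceil n/a\rceil$ and $\mu_k=\nu$ afterwards. Then $\cD_n(\mu,r)\le(a-1)\ell_{\lceil n/a\rceil}I(\nu)$ for large $n$. So $\mu\in\cC$ whenever $(a-1)I(\nu)<A^*$. If $A^*=\infty$, these measures are dense by Lemma \ref{LemBlock}. If $A^*>0$, some of them differ from $\pi$, since mixing $\nu$ with $\pi$ makes $I(\nu)$ as small as we like.

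If $A^*<\infty$, then \eqref{exptight} shows that $\sum_nn^{-1}1_{\{\Pi_n(|\cdot|^2)>D\}}<\infty$ a.s.\ for large $D$. Also $\Pi_{n'}(|\cdot|^2)\ge\Pi_n(|\cdot|^2)/2$ for $n\le n'\le2n$. Hence $\limsup_n\Pi_n(|\cdot|^2)\le2D$ a.s. This gives tightness and the uniform integrability of Lipschitz functions, and so the assertion on $\Pi_n(h)$.

\underline{The case $\ell_n\to0$.} Constant sequences have zero energy, so every Dirac mass is in $\cC$. If $g$ is $L$-Lipschitz for $|\cdot|_\sigma$, then $\cS_n(g_\#\Leb,r)\le L^2/(2\ell_n)$ for large $n$. So $g_\#\Leb\in\cC$ when $L^2<2A^*$. Thus $\cC=\cP$ if $A^*=\infty$, and $\cC$ contains measures other than Dirac masses if $A^*>0$.

Conversely, suppose that $\mu$ gives mass greater than $1/a$ to each of two open sets at $|\cdot|_\sigma$-distance $\Delta>0$. For small $r$ and large $n$, any sequence admissible for $\cS_n(\mu,r)$ visits both sets after the index $\lceil n/a\rceil$. By the Cauchy--Schwarz inequality and \eqref{mono},
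\[
\cS_n(\mu,r)\ge\frac{\Delta^2}{2(t_n-t_{\lceil n/a\rceil})}\ge\frac{\Delta^2}{2a\,\ell_{\lceil n/a\rceil}}.
\]
So $\mu\in\cC$ forces $\Delta^2\le2aA^*$. This excludes some measures if $A^*<\infty$, and all but the Dirac masses if $A^*=0$.
\end{proof}

For functions $F_n(r)$, write $F_n\rightsquigarrow F$ if both $\liminf_nF_n(r)$ and $\limsup_nF_n(r)$ tend to $F$ as $r\downarrow0$.

\begin{lemma}\label{LemLimit}
If the steps are $\beta$-regular, then $\ell_n^{-1}\cD_n(\mu,\cdot)\rightsquigarrow J_\beta(\mu)$. If they are $1$-regular, then $\ell_n\cS_n(\mu,\cdot)\rightsquigarrow S(\mu)$.
\end{lemma}
\begin{proof}
Put $c_k=\eta_n/\eta_{k+1}\in(0,1]$ and
\[
\mathcal J_n(\nu)=\inf\Big\{\frac1n\sum_{k<n}\frac{I(\mu_k)}{c_k}:\ \frac1n\sum_{k<n}\mu_k=\nu\Big\}.
\]
This function is convex, and $\ell_n^{-1}\cD_n(\mu,r)=\inf_{U(\mu,r)}\mathcal J_n$. Its conjugate is
\[
\Lambda_n(f)=\sup_\nu\{\nu(f)-\mathcal J_n(\nu)\}=\frac1n\sum_{k<n}\frac{\Lambda(c_kf)}{c_k}.
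\]
Since $\Lambda(0)=0$ and $\Lambda$ is $1$-Lipschitz for the uniform norm, the functions $c\mapsto\Lambda(cf)/c$ with $\|f\|_\infty\le A$ are bounded by $A$ and equicontinuous at each point of $(0,1]$. By dominated convergence, $\Lambda_n(f)\to\int_0^1u^{-\beta}\Lambda(u^\beta f)\,\dd u$ uniformly over such $f$. The inequality $\mathcal J_n(\nu)\ge\nu(f)-\Lambda_n(f)$ now gives the lower bound.

For the upper bound assume $J_\beta(\mu)<\infty$, and take $A>J_\beta(\mu)/r$. The convex set $A\cdot\BL$ is compact for locally uniform convergence. The expression $\mathcal J_n(\nu)+\mu(f)-\nu(f)$ is affine and continuous in $f$ on this set, and convex in $\nu\in\{\mathcal J_n<\infty\}$. So the minimax theorem \cite{Fan53} gives
\[
\inf_\nu\{\mathcal J_n(\nu)+A\|\nu-\mu\|\}=\sup_{f\in A\cdot\BL}\{\mu(f)-\Lambda_n(f)\}\le J_\beta(\mu)+o(1).
\]
For large $n$ a near minimizer lies in $U(\mu,r)$. This proves the first assertion.

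Next, given $y_0,\dots,y_{n-1}$, let $g_n$ be piecewise linear with $g_n(k/n)=y_k$ and $g_n(1)=y_{n-1}$. Then
\[
\ell_n\cE_{0,n-1}(\mathbf y)=\frac12\int_0^1\frac{\eta_n}{\eta_{\lceil un\rceil}}|g_n'(u)|_\sigma^2\,\dd u.
\]
The weight is monotone in $u$, so it converges to $u$ uniformly. If $g_\#\Leb=\mu$, the choice $y_k=g(\max\{k/n,\delta\})$ with small $\delta$ gives the upper bound.

Conversely, suppose that $\liminf_n\ell_n\cS_n(\mu,r)<s$ for every $r$. Along a subsequence we can choose sequences with $\ell_n\cE_{0,n-1}\le s$ whose empirical measures tend to $\mu$. Then $g_n'$ is bounded in $L^2[\delta,1]$ for each $\delta>0$. Half of the points $y_k$ lie within a bounded distance of $g_n(1)$, so $g_n(1)$ is bounded by tightness. A further subsequence converges locally uniformly on $(0,1]$ to some $g$. We have $g_\#\Leb=\mu$, and weak lower semicontinuity of the energy gives $S(\mu)\le s$.
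\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmPhases}]
The series $\sum_nn^{-1}e^{-s\log\log n}$ converges if and only if $s>1$. So $A^*=0$ in (i) and (v), and $A^*=\infty$ in (iii). These cases follow from Theorem \ref{ThmClass}.

In (ii) and (iv) the steps are $1$-regular. Theorem \ref{ThmMain} and Lemma \ref{LemLimit} give, respectively,
\[
\{J_1<1/\gamma\}\subset\cC\subset\{J_1\le1/\gamma\},\qquad\{S<\gamma\}\subset\cC\subset\{S\le\gamma\}.
\]
For $0<s<1$ we have $J_1(s\mu+(1-s)\pi)\le sJ_1(\mu)$, because $J_1$ is convex and $J_1(\pi)=0$. Dilating $\mu$ by $s$ multiplies $S(\mu)$ by $s^2$. In each case the smaller set is therefore dense in the larger one, and $\cC$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLDP}]
By \eqref{upper}, \eqref{lower} and Lemma \ref{LemLimit},
\[
-\ell_n^{-1}\log\PP\big(\Pi_n\in U(\mu,\cdot)\big)\rightsquigarrow J_\beta(\mu)\quad\text{for every }\mu\in\cP.
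\]
This gives the weak large deviation principle \cite[Theorem 4.1.11]{DZ98}. The sequence is exponentially tight by \eqref{exptight}, so the full principle holds with a good rate function \cite[Lemma 1.2.18]{DZ98}.
\end{proof}

\section{Proof of Theorem \ref{ThmEstimates} (two-sided estimates)}\label{SecEstimates}
By Lemma \ref{LemBC}, \eqref{condlower} implies \eqref{lower}. The assertions get weaker as $\kappa$ grows, so we may use a different absolute constant $\kappa$ in each part of the proof.

Fix $\mu$ and $r$, on which constants may now depend, and put $k_0=\lceil rn\rceil$. Choose an ellipsoid $K=\{|x|_\sigma\le\varrho\}$ so large that
\begin{equation}\label{K}
\nu(K^c)\le2r\quad\text{for all }\nu\in U(\mu,r).
\end{equation}
To see that this is possible, test $\nu-\mu$ against $\min\{1,(|x|-s)_+\}$, where $\mu(|x|>s)\le r$.

\subsection{The case $\ell_n\to0$}
By \eqref{mono}, $t_n-t_{k_0}\le1$ for large $n$. Choose $\eps\in(0,1/2)$ with $\eps|x|\le r$ on $K$. The radial projection $\mathsf p$ onto $K$ satisfies
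\begin{equation}\label{proj}
|\mathsf p(x+v)-\mathsf p(x)|_\sigma\le\min\{1,4\varrho/|x|_\sigma\}\,|v|_\sigma.
\end{equation}
Indeed, $\mathsf p$ is $1$-Lipschitz, and its local Lipschitz constant at $x\notin K$ is $\varrho/|x|_\sigma$. This settles the case $|v|_\sigma\le|x|_\sigma/2$. In the other case use that $K$ has $|\cdot|_\sigma$-diameter $2\varrho$.

\underline{Proof of \eqref{condlower}.} Take $\mathbf y$ admissible for $\cS_n(\mu,r)$, with energy at most $\cS_n(\mu,r)+1$, and put $y_k'=(1-\eps)\mathsf p(y_k)\in K$. The energy of $\mathbf y'$ is at most $(1-\eps)^2$ times that of $\mathbf y$. By \eqref{K}, its empirical measure is within $O(r)$ of $\mu$. Put $z_n=y'_{k_0}$. By Lemma \ref{LemTube}, on $\{|\theta_{k_0}-z_n|<r\}$ the event
\[
|\theta_k-y_k'|<2r\quad\text{for all }k_0\le k<n
\]
has conditional probability at least $ce^{-\cS_n(\mu,r)}$. On this event $\|\Pi_n-\mu\|=O(r)$.

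\underline{Proof of \eqref{upper}.} Put $W_t=B_t-B_{t_{k_0}}$ for $t\in[t_{k_0},t_{k_0}+1]$. Let $\Xi$ be the infimum of $\|\phi'\|_{L^2}$ over absolutely continuous $\phi$ with $\sup_t|\phi_t-W_t|\le r/\|\sigma\|_{\rm op}$. This variable is finite, and its law does not depend on $n$. It is $1$-Lipschitz along the Cameron--Martin space. The Gaussian isoperimetric inequality \cite{Bor75} gives
\begin{equation}\label{borell}
\PP(\Xi\ge C+s)\le e^{-s^2/2},\qquad s\ge0.
\end{equation}
For such a $\phi$, put $g_k=\theta_k+\sigma(\phi_{t_k}-W_{t_k})$ for $k_0\le k\le n$. Then
\[
g_{k+1}=g_k+\eta_{k+1}b(\theta_k)+\sigma(\phi_{t_{k+1}}-\phi_{t_k}),\qquad|b(\theta_k)|\le C(1+|g_k|).
\]
By \eqref{proj},
\[
|\mathsf p(g_{k+1})-\mathsf p(g_k)|_\sigma\le C\eta_{k+1}+|\phi_{t_{k+1}}-\phi_{t_k}|.
\]
Let $y_k=(1-\eps)\mathsf p(g_{\max\{k,k_0\}})$. Minkowski's inequality gives
\[
\sqrt{2\cE_{0,n-1}(\mathbf y)}\le(1-\eps)(\|\phi'\|_{L^2}+C).
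\]
Also $|y_k-\theta_k|\le2r$ whenever $k\ge k_0$ and $\theta_k\in K$. On $\{\Pi_n\in U(\mu,r)\}$, the empirical measure of $\mathbf y$ is therefore within $O(r)$ of $\mu$. So on this event $\sqrt{2\cS_n(\mu,\kappa r)}\le(1-\eps)(\Xi+C)$, and \eqref{borell} yields \eqref{upper}.\qed

\subsection{The case $\ell_n\to\infty$: decomposition}
Let $\mathsf q:\R^d\to K$ be a measurable map with finitely many values $x_1,\dots,x_s$, such that $|\mathsf q(x)-x|\le r$ on $K$. By \eqref{K},
\begin{equation}\label{quant}
\|\mathsf q_\#\nu'-\nu'\|\le5r\quad\text{whenever }0\le\nu'\le\nu\text{ for some }\nu\in U(\mu,r).
\end{equation}

We use five parameters, chosen in this order: $\vartheta$ small, an integer $M$ large, $D$ large, $\eps$ small, and $R_0$ large. Each depends only on $\mu$, $r$ and the earlier ones. Let $R\ge R_0$ be arbitrary, and put
\[
\tau=\vartheta R\ge1,\qquad A=1/\vartheta.
\]
The number $R$ will depend on $n$. The constants below, and the threshold beyond which $n$ is large, do not depend on $R$.

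The \emph{head} is
\[
\mathsf H=\{k:\ k_0\le k<n,\ t_n-t_k\le\tau/r\}=\{h,\dots,n-1\}.
\]
Going backwards from $h$, cut consecutive blocks of duration in $[\tau,\tau+1]$ out of $\{k_0,\dots,h-1\}$. Stop when there are $M$ blocks, or when the remaining duration is less than $\tau$. Call the blocks $\mathsf B_1,\dots,\mathsf B_m$ in increasing order. Let $\tau_i$ be the duration of $\mathsf B_i$, let $\bar L_i$ be its occupation measure, and put $p_i=\#\mathsf B_i/n$. Let $h'$ be the first index of $\mathsf B_1$, with $h'=h$ if $m=0$. The \emph{tail} $\mathsf T$ is $\{k_0,\dots,h'-1\}$ if $m=M$, and is empty otherwise.

By \eqref{mono},
\begin{equation}\label{psi}
\psi_k\le\frac r\tau\quad\text{for }k_0\le k<h,\qquad\psi_k\le\frac1{M\tau}\quad\text{for }k\in\mathsf T.
\end{equation}
Hence $p_i\le2r$, and the weights $1/n$ on $\mathsf T$ are $(M\tau/2)$-spread. The indices outside the head, the blocks and the tail have total weight at most $2r+1/n$. Since $\psi$ is monotone, its oscillations over the blocks add up to at most $r/\tau$. As $p_i/\tau_i$ is an average of $\psi$ over $\mathsf B_i$,
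\[
\sum_{i=1}^m\sum_{k\in\mathsf B_i}\eta_{k+1}\Big|\psi_k-\frac{p_i}{\tau_i}\Big|\le(\tau+1)\frac r\tau\le2r.
\]
Consequently, for any $\mu_0,\dots,\mu_{n-1}\in\cP$, with $\bar\mu_i=\tau_i^{-1}\sum_{k\in\mathsf B_i}\eta_{k+1}\mu_k$,
\begin{equation}\label{decomp}
\Big\|\frac1n\sum_{k<n}\mu_k-\frac{h'}n\pi-\sum_{i=1}^mp_i\bar\mu_i-\frac1n\sum_{k\in\mathsf H}\mu_k\Big\|\le O(r)+\Big\|\frac1n\sum_{k\in\mathsf T}(\mu_k-\pi)\Big\|.
\end{equation}
We say that \emph{the tail is good} if $\|n^{-1}\sum_{k\in\mathsf T}(\delta_{\theta_k}-\pi)\|\le r$.

\subsection{The case $\ell_n\to\infty$: proof of \eqref{upper}}
Take $R=\cD_n(\mu,\kappa r)$, with $\kappa$ an absolute constant fixed below. This is finite by Lemma \ref{LemBlock}. We show that
\begin{equation}\label{almost}
\PP\big(\Pi_n\in U(\mu,r)\big)\le Ce^{-(1-2r)R}.
\end{equation}
This suffices. Indeed, replacing each $\mu_k$ by $(1-2r)\mu_k+2r\pi$ shows that $\cD_n(\mu,(\kappa+4)r)\le(1-2r)R$. In proving \eqref{almost} we may assume $R\ge R_0$.

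By Lemma \ref{LemBlock}, there are $\lambda_a\in U(\delta_{x_a},r)$, $1\le a\le s$, with $I(\lambda_a)\le C_1<\infty$. Suppose that $\Pi_n\in U(\mu,r)$ and that the tail is good. From the trajectory we build a competitor for $\cD_n$:
\begin{itemize}
\item for $k<h'$, let $\mu_k=\pi$;
\item for $k\in\mathsf B_i$, let $\mu_k=\nu_i$, where $\nu_i$ is any element of $U(\bar L_i,r)$;
\item for $k\in\mathsf H$, let $\mu_k=\lambda_a$, where $x_a=\mathsf q(\theta_k)$.
\end{itemize}
Apply \eqref{decomp} to the measures $\delta_{\theta_k}$, and \eqref{quant} to the head. This shows that $n^{-1}\sum_k\mu_k$ is within $O(r)$ of $\Pi_n$. We fix $\kappa$ so that it lies in $U(\mu,\kappa r)$. Optimizing over the $\nu_i$, we obtain
\[
R\le C_1\tau/r+\sum_{i=1}^m\tau_iI_r(\bar L_i).
\]
Take $\vartheta\le r^2/C_1$. Since $\tau_iA\ge R$, it follows that
\begin{equation}\label{expensive}
\sum_{i=1}^m\tau_i\min\{I_r(\bar L_i),A\}\ge(1-r)R.
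\end{equation}

So $\{\Pi_n\in U(\mu,r)\}$ is contained in the union of three events.

First, the tail is not good. By Lemma \ref{LemSpread}, this has probability at most $C_re^{-c_rM\vartheta R/2}\le Ce^{-R}$ when $M$ is large.

Second, some block starts at a point of norm greater than $D\sqrt\tau$. By Lemma \ref{LemMoments}, this has probability at most $CMe^{-cD^2\vartheta R}\le CMe^{-R}$ when $D$ is large.

Third, every block starts at a point of norm at most $D\sqrt\tau$, and \eqref{expensive} holds. Apply Chebyshev's exponential inequality, the Markov property and \eqref{blockup}. The probability is at most $\exp(-(1-r)R+2\eps M\tau)$, which is at most $e^{-(1-2r)R}$ when $\eps\le r/(2M\vartheta)$. This proves \eqref{almost}.\qed

\subsection{The case $\ell_n\to\infty$: proof of \eqref{condlower}}
Take $z_n=0$ and $R=\max\{R_0,\cD_n(\mu,r)+1\}$. Choose $\mu_k$ with
\[
\sum_{k<n}\eta_{k+1}I(\mu_k)\le R,\qquad\frac1n\sum_{k<n}\mu_k\in U(\mu,r).
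\]
We turn these measures into a target for each part of the trajectory.

\underline{The tail.} The number $\iota=\inf\{I(\nu):\|\nu-\pi\|\ge r\}$ is positive, and $\|\nu-\pi\|\le r+2I(\nu)/\iota$ for all $\nu$. By \eqref{psi}, for large $M$,
\begin{equation}\label{tailtarget}
\Big\|\frac1n\sum_{k\in\mathsf T}(\mu_k-\pi)\Big\|\le r+\frac{2R}{\iota M\tau}\le2r.
\end{equation}

\underline{The blocks.} Put $\nu_i=(1-r)\bar\mu_i+r\pi$. By convexity,
\begin{equation}\label{blocktarget}
\sum_{i=1}^m\tau_iI(\nu_i)\le(1-r)R,\quad\text{and in particular}\quad I(\nu_i)\le A.
\end{equation}

\underline{The head.} Write $\mathsf q_\#(n^{-1}\sum_{k\in\mathsf H}\mu_k)=\sum_{a=1}^s\alpha_a\delta_{x_a}$. Split $\mathsf H$ into $s$ consecutive runs, the length of the $a$-th being within $1$ of $n\alpha_a$. Put $y_k=0$ for $k\le h$. For $k>h$ in the $a$-th run, obtain $y_k$ by moving from $y_{k-1}$ towards $x_a$ by the distance $\min\{\eta_k,|x_a-y_{k-1}|\}$.

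This path stays in $K$ and has length at most $s\operatorname{diam}K$. Its speed is at most one, so its energy is bounded by a constant depending only on $\mu$ and $r$. It is away from its current target for at most $s(1+\operatorname{diam}K/\eta_n)$ indices, which is $o(n)$ because $\ell_n\to\infty$. With \eqref{quant}, we get for large $n$
\begin{equation}\label{headtarget}
\Big\|\frac1n\sum_{k\in\mathsf H}(\delta_{y_k}-\mu_k)\Big\|=O(r).
\end{equation}

Now start the scheme from $|\theta_{k_0}|<r$. If $m\ge1$, impose the following conditions in turn. Each probability is conditional on the earlier part of the trajectory.
\begin{enumerate}
\item The tail is good and $|\theta_{h'}|\le D\sqrt\tau$. By Lemma \ref{LemSpread} and \eqref{tail}, this has probability at least $1/2$ when $R_0$ is large.
\item For each $i<m$, we have $\|\bar L_i-\nu_i\|<r$, and $\mathsf B_{i+1}$ starts at a point of norm at most $D\sqrt\tau$. By \eqref{blocklow} and \eqref{tail}, the $i$-th of these events has probability at least
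\[
e^{-\tau_i(I(\nu_i)+\eps)}-Ce^{-cD^2\tau}\ge\tfrac12e^{-\tau_i(I(\nu_i)+\eps)},
\]
provided that $cD^2>2(A+1)$ and $R_0$ is large.
\item We have $|\theta_h|<r$. The block $\mathsf B_m$ is used only for this return. By \eqref{tail}, at a grid time in $[t_h-2,t_h-1]$ the scheme is in a fixed ball with probability at least $1/2$. Lemma \ref{LemTube}, along a segment to the origin and with $r/2$ in place of $r$, then bounds the probability from below by a positive constant.
\item We have $|\theta_k-y_k|<2r$ for all $k\in\mathsf H$. By Lemma \ref{LemTube}, with its parameter $\eps$ equal to $1$, this has probability at least $\exp(-C_2(1+2\tau/r))$. Here $C_2$ depends only on $\mu$ and $r$.
\end{enumerate}
If $m=0$, we impose only (4). In that case $t_n-t_{k_0}\le2\tau/r$, and Lemma \ref{LemTube} applied from the index $k_0$ gives the same bound.

By \eqref{blocktarget}, all the conditions hold with probability at least
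\[
c\exp\big(-(1-r)R-2\eps M\vartheta R-2C_2\vartheta R/r\big).
\]
Take $\vartheta\le r^2/(4C_2)$ and $\eps\le r/(4M\vartheta)$. The probability is then at least $ce^{-R}\ge c'e^{-\cD_n(\mu,r)}$.

Finally, apply \eqref{decomp} to both $(\mu_k)$ and $(\delta_{\theta_k})$, and use \eqref{tailtarget}, \eqref{headtarget} and $p_m\le2r$. On the event just constructed this gives $\|\Pi_n-\mu\|=O(r)$. The proof of Theorem \ref{ThmEstimates} is complete.\qed

\appendix
\section{Proof of lemmas in Section \ref{SecLemmas}}\label{App}
\subsection{Proof of Lemma \ref{LemMoments}}
Let $s$ be a grid time, $\widetilde Z_t=Z_t-\sigma(B_t-B_s)$ and $G=1+\sup_{s\le u\le t}|B_u-B_s|$. Take first $Z=Y$. For $t=t_i+\delta$ with $t_i\ge s$ and $0\le\delta\le\eta_{i+1}$,
\[
\widetilde Z_t=\widetilde Z_{t_i}+\delta\,b\big(\widetilde Z_{t_i}+\sigma(B_{t_i}-B_s)\big).
\]
By Assumption \ref{AspCoeff}, $|\widetilde Z_t|^2\le(1-c\delta)|\widetilde Z_{t_i}|^2+C\delta G^2$ once the steps are small, say for $i\ge k_*$. For $Z=X$ we have likewise $\frac{\dd}{\dd t}|\widetilde Z_t|^2\le-c|\widetilde Z_t|^2+CG^2$. In both cases $|Z_t|\le e^{-c(t-s)/2}|Z_s|+CG$. Iterating along grid times with gaps in $[1,2]$, we get
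\[
Z_j^*\le C\rho^j|y|+C\sum_{i=0}^j\rho^{j-i}G_i,\qquad G_i=1+\sup_{0\le u\le1}|B_{t_k+i+u}-B_{t_k+i}|.
\]
The $G_i$ are i.i.d., and $\log\E e^{\lambda G_0^2}\le C\lambda$ for small $\lambda\ge0$. By the Cauchy--Schwarz inequality, $(\sum_i\rho^{j-i}G_i)^2\le C\sum_i\rho^{j-i}G_i^2$. This gives \eqref{tail}. It also bounds $\sum_ja_j(Z_j^*)^2$ by $C|y|^2+\sum_i\tilde a_iG_i^2$, with $\tilde a_i\le C$ and $\sum_i\tilde a_i\le C\sum_ja_j$. This gives \eqref{expmom}.

The vector $(\theta_0,\dots,\theta_{k_*})$ has Gaussian tails because $b$ grows at most linearly. So \eqref{tail} implies $\sup_k\E e^{c|\theta_k|^2}<\infty$, after decreasing $c$. Finally, a unit time interval contains at most $2/\eta_n$ of the points $t_0,\dots,t_{n-1}$. Thus, taking $k=k_*$ in the definition of $Y_j^*$,
\[
\ell_n\Pi_n(|\cdot|^2)\le\sum_{i<k_*}|\theta_i|^2+2\sum_ja_j(Y_j^*)^2
\]
for some $a_j\in[0,1]$ with $\sum_ja_j\le\ell_n$. Now \eqref{expmom} with a small $\lambda$ gives \eqref{exptight}.\qed

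\subsection{Proof of Lemma \ref{LemSpread}}
Let $f\in\BL$ and $\eps,D>0$. Use the locally uniform convergence $\E_xf(X_t)\to\pi(f)$, and the usual strong error bound for the EM scheme on a bounded interval. They give an integer $m\ge2$ such that, for all large $k$,
\begin{equation}\label{mix}
|\E_{k,y}f(\theta_l)-\pi(f)|\le\eps\quad\text{if }|y|\le D\text{ and }m-1\le t_l-t_k\le m+1.
\end{equation}
Since $\{\theta_k\}$ is tight, this implies $\theta_k\Rightarrow\pi$.

The concentration bound is trivial if $\sum_iv_i\le r/2$. The ball $U(\pi,r)$ contains a neighbourhood of $\pi$ defined by finitely many functions in $\BL$. So it suffices to bound the probability that $|\sum_iv_i(f(\theta_i)-\pi(f))|>5\eps$, for fixed $f$ and $\eps$.

Call $[t_k+j,t_k+j+1)$ the $j$-th cell. Let $a_j\le1/N$ be its weight and $i_j$ its first grid index. Apply \eqref{expmom} with the coefficients $Na_{j+m}$ and a small $\lambda$. Under either law in the statement, this gives
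\[
\PP\Big(\sum_{j\ge0}a_{j+m}1_{\{|\theta_{i_j}|>D\}}>\eps\Big)\le Ce^{-\lambda N(\eps D^2-C)}\le Ce^{-N}
\]
for a large $D$ that does not depend on $m$. Fix this $D$, and then $m$ as in \eqref{mix}.

Let $\xi_j$ be the sum of $v_i(f(\theta_i)-\pi(f))$ over the cell $j+m$, so that $|\xi_j|\le2a_{j+m}$. Outside the event above, $\sum_j|\E[\xi_j\mid\cF_{i_j}]|\le3\eps$. Along each residue class modulo $m+1$, the variables $\xi_j-\E[\xi_j\mid\cF_{i_j}]$ are martingale differences. Since $\sum_ja_j^2\le1/N$, Azuma's inequality gives
\[
\PP\Big(\Big|\sum_j(\xi_j-\E[\xi_j\mid\cF_{i_j}])\Big|>\eps\Big)\le2(m+1)\exp\Big(-\frac{\eps^2N}{32(m+1)^2}\Big).
\]
The first $m$ cells contribute at most $2m/N$. This is at most $\eps$ unless $N<2m/\eps$, in which case the claim holds by enlarging $C_r$.\qed

\subsection{Proof of Lemma \ref{LemBC}}
Cover $\{z_n\}$ by finitely many open balls of radius $r/2$. Each has positive $\pi$-measure and $\theta_k\Rightarrow\pi$, which gives the first claim.

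Let $n_j$ maximize $q_n$ over $[2^j,2^{j+1})$. Either hypothesis implies $\sum_jq_{n_j}=\infty$. Split the indices $j$ by their residue modulo a large integer, and by the ball containing $z_{n_j}$. The series diverges over one of these finitely many classes. After relabelling, we may therefore assume that $k_j:=\lceil rn_j\rceil\ge n_{j-1}$, and that all $z_{n_j}$ lie in one ball $O$ of radius $r/2$. By L\'evy's conditional Borel--Cantelli lemma, it suffices to show that
\begin{equation}\label{recur}
\sum_jq_{n_j}1_{\{\theta_{k_j}\in O\}}=\infty\quad\text{a.s.}
\end{equation}

Many of the times $t_{k_j}$ may be close together. For each integer $m$, if the numbers $q_{n_j}$ with $t_{k_j}\in[m,m+1)$ add up to more than one, scale them down so that they add up to one. Call the new numbers $q_j'$. Then $Q_J=\sum_{j\le J}q_j'$ still tends to infinity. The weights $q_j'/Q_J$, placed at $k_j$ for $j\le J$, are $(Q_J/2)$-spread.

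Take $f\in\BL$ with $0\le f\le1_O$ and $\pi(f)>0$. After finitely many $j$ are discarded, Lemma \ref{LemSpread} gives
\[
\PP\Big(\sum_{j\le J}q_j'f(\theta_{k_j})\ge\tfrac12\pi(f)Q_J\Big)\to1.
\]
The partial sums are non-decreasing, so \eqref{recur} follows.\qed

\subsection{Proof of Lemma \ref{LemTube}}
Put $\tau=t_l-t_k$, and let $E$ be the event in the statement. Let $\mathbb Q$ be the law under which $\theta_i=y_i+(y-y_k)+\sigma(W_{t_i}-W_{t_k})$ for a Brownian motion $W$. Comparing the Gaussian transition densities gives $\dd\PP_{k,y}/\dd\mathbb Q=e^{M-V}$, where
\[
M=\sum_{i=k+1}^l\langle u_i,W_{t_i}-W_{t_{i-1}}\rangle,\qquad V=\frac12\sum_{i=k+1}^l\eta_i|u_i|^2,
\]
and $u_i=\sigma^{-1}(b(\theta_{i-1})-(y_i-y_{i-1})/\eta_i)$. On $E$ the drift is bounded, so $V\le(1+\eps)\cE_{k,l}(\mathbf y)+C\tau$.

The small ball estimate for Brownian motion gives $\mathbb Q(E)\ge2e^{-x}$ with $x=C(1+\tau)$. The variable $e^{-\eps M-\eps^2V}$ has $\mathbb Q$-mean one, so $\mathbb Q(M<-\eps V-x/\eps)\le e^{-x}$. Therefore
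\[
\PP_{k,y}(E)\ge e^{-x}\exp\big(-(1+\eps)[(1+\eps)\cE_{k,l}(\mathbf y)+C\tau]-x/\eps\big).
\]
Since $\eps$ is arbitrary, the lemma follows.\qed

\subsection{Proof of Lemma \ref{LemBlock}}
In place of \eqref{blockup} we prove
\begin{equation}\label{FW}
\PP_{k,y}\big(I_r(\bar L)>s\big)\le e^{-\tau(s-\eps)},\qquad0\le s\le A.
\end{equation}
This bounds the expectation in \eqref{blockup} by $1+A\tau e^{\eps\tau}$, which is enough because $\eps$ is arbitrary. We use repeatedly that $I_r(\nu)\le I_{r/2}(\nu')$ when $\|\nu-\nu'\|\le r/2$. Each step below uses the preceding one with smaller $r$ and $\eps$.

\underline{Step 1: the diffusion, started in a fixed ball.} Here \eqref{blocklow} and \eqref{FW}, with $L_\tau$ in place of $\bar L$, follow from \eqref{DV}. For the first, cover $\{I\le A\}$ by finitely many balls of radius $r/2$. For the second, note that $\{I_r>s\}$ lies in the closed set of measures at distance at least $r$ from $\{I\le s\}$, and use a finite grid of values of $s$.

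\underline{Step 2: the diffusion, started from $|y|\le D\sqrt\tau$.} For any $\lambda>0$ there is $p$ such that $\Psi(x)=(1+|x|^2)^p$ satisfies $\mathcal A\Psi\le-\lambda\Psi$ outside some closed ball. The hitting time $\zeta$ of this ball satisfies $\E_ye^{\lambda\zeta}\le\Psi(y)$. With $\lambda=4(A+2)/r$, we get $\PP_y(\zeta>r\tau/4)\le e^{-(A+1)\tau}$ for large $\tau$. If $\zeta\le r\tau/4$, the normalized occupation measures on $[0,\tau]$ and $[\zeta,\zeta+\tau]$ differ by at most $r/2$. The strong Markov property and Step 1 give both bounds.

\underline{Step 3: the scheme.} For $Z=X$ or $Z=Y$, put $Q=\int_{t_k}^{t_l}|Z_t-Z_{\underline t}|^2\dd t$. The variables $\chi_i=\eta_i^{-1}\sup_{t_{i-1}\le t\le t_i}|B_t-B_{t_{i-1}}|^2$ are i.i.d.\ with an exponential moment. The linear growth of $b$ gives
\[
Q\le C\eta_k\sum_{0\le j\le\tau}\big(1+(Z_j^*)^2\big)+C\eta_k\sum_{i=k+1}^l\eta_i\chi_i.
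\]
By \eqref{expmom} and the Cauchy--Schwarz inequality, for each fixed $\lambda>0$, all large $k$ and all $\tau\ge1$,
\begin{equation}\label{Q}
\E_{k,y}e^{\lambda Q}\le\exp\big(C\lambda\eta_k(|y|^2+\tau)\big)\le e^{\eps\tau}.
\end{equation}

By Girsanov's theorem, the laws $\PP^X$ and $\PP^Y$ of the two paths on $[t_k,t_l]$ are equivalent. The density of either with respect to the other has the form $e^{M-\langle M\rangle/2}$, with $\langle M\rangle\le CQ$. For $p>1$, its $p$-th moment is at most $(\E e^{2p^2\langle M\rangle})^{1/2}$. So \eqref{Q} and H\"older's inequality give, for large $k$ and every event $E$,
\[
\PP^Y(E)\le e^{\eps\tau}\PP^X(E)^{1-1/p},\qquad\PP^X(E)\le e^{\eps\tau}\PP^Y(E)^{1-1/p}.
\]
Taking $p$ large transfers the bounds of Step 2 to $L^Y=\tau^{-1}\int_{t_k}^{t_l}\delta_{Y_t}\dd t$. Finally, $\|\bar L-L^Y\|\le(Q/\tau)^{1/2}$. By \eqref{Q} with a large $\lambda$, this exceeds $r/2$ with probability at most $e^{-(A+2)\tau}$. This proves \eqref{blocklow} and \eqref{FW}.

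\underline{Density of $\{I<\infty\}$.} Lemma \ref{LemTube} with a constant path gives
\[
\PP_{k,z}(\|\bar L-\delta_z\|<2r)\ge e^{-C(1+\tau)}.
\]
If $I$ were infinite on $U(\delta_z,3r)$, then $I_r(\bar L)=\infty$ on this event, contradicting \eqref{FW} for large $A$. So the closure of the convex set $\{I<\infty\}$ contains all Dirac masses, and hence equals $\cP$.\qed

\end{document}
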